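# Meromorphic Parameter Functions Cannot Make a Superlinear Root-Finding Iteration Generally Convergent in Degree Four or More

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study iterations for monic complex polynomials of degree $d\ge4$ that are built by arithmetic operations from the coefficients, the current approximation $z$, and finitely many parameter functions $\tau_j(z)$ meromorphic in the plane. If such an iteration is superlinear at the roots, then it has attracting cycles of arbitrarily large period, each on an open set of polynomials. It is therefore not generally convergent. Nothing is assumed about the growth or the singular values of the $\tau_j$. This extends the superlinear case of McMullen's theorem beyond rational maps. The same conclusion holds for one transcendental meromorphic weight function $H(u)$ of a rational argument $u$ depending on $z$, provided the iteration takes each pole of $u$ as a value infinitely often.

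**Keywords:** Nonlinear equations, parameter function, general convergence, McMullen's theorem, asymptotic values.

## 1 Introduction

Let $f$ be a monic complex polynomial of degree $d$. The equation
$$f(z)=0\tag{1}$$
is usually solved by an iteration $z^{(k+1)}=T_f(z^{(k)})$, the model being Newton's map
$$N_f(z)=z-\frac{f(z)}{f'(z)}.\tag{2}$$
Sha and Tan [1] proposed the locally cubic formula
$$T_f(z)=z-\frac{\left(\frac32f'(z)-\frac12f'(\phi(z))\right)f(z)}{\tau(z)f(z)^2+f'(z)^2},\tag{3}$$
where $\phi$ is a quadratically convergent iteration and $\tau$ is a free parameter function. They computed with $\phi=N_f$ and $\tau=\cosh$, and observed that much depends on the initial approximation. We ask whether a better parameter function, or a better formula containing several, can remove this dependence.

An iteration is *generally convergent* if it converges to a root for an open dense set of pairs $(f,z)$. Answering a question of Smale [2], McMullen [3] proved that no iteration rational in $z$ and the coefficients is generally convergent when $d\ge4$. He also found one for $d=3$. Complex conjugation removes the obstruction [4]. The Weierstrass and Ehrlich–Aberth methods, which are rational in several variables, are also known to fail [5, 6].

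McMullen's theorem does not apply to transcendental formulas such as (3). The corresponding stability theory for transcendental maps was developed for families with finitely many singular values [7, 8]. An arbitrary parameter function can produce infinitely many critical values and uncountably many asymptotic values.

Call $T$ *superlinear* if, for almost every $f$, each root $\zeta$ satisfies $T_f(\zeta)=\zeta$ and $T_f'(\zeta)=0$. We treat the two classes
$$T_f(z)=R\big(f,z,\tau_1(z),\dots,\tau_r(z)\big),\tag{4}$$
$$T_f(z)=R\big(f,z,H(u(f,z))\big).\tag{5}$$
Here $R$ and $u$ are rational, $f$ stands for its coefficients, and $\tau_j$ and $H$ are meromorphic in $\mathbb C$. For $d\ge4$, no superlinear iteration (4) is generally convergent (Theorem 9). The same holds for (5) under the condition on the poles of $u$ stated in the abstract (Theorem 10). That condition is automatic for the usual weight arguments, such as $ff''/f'^2$.

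The proof follows the radius of the largest disc on which the inverse Böttcher map at a root is univalent. If the periods of attracting cycles were bounded, this radius would be a continuous function with countably many values. Koebe's theorem prevents it from being constant. The main work is to control asymptotic values (Lemmas 1, 4 and 6). Thurston's rigidity theorem, used in [3], is not needed.

Section 2 contains the proofs, and Section 3 gives an explicit failure of (3).

## 2 The main results

We use the following classical facts.

- **(T1) Picard and Iversen** [9]. Near an isolated essential singularity, at most two values are taken only finitely often. Each such value is an *asymptotic value*, that is, a limit along a path tending to the singularity.
- **(T2) Borel** [10]. Functions $\pi_je^{h_j}$ are linearly independent if the $\pi_j$ are nonzero polynomials and the $h_j$ are entire with pairwise nonconstant differences.
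- **(T3) Denjoy–Carleman–Ahlfors** [11, Ch. 8]. There are no three nonconstant, nonnegative subharmonic functions on $\mathbb C$ that are $O(|z|)$ at infinity and are positive on pairwise disjoint sets.
- **(T4) Bishop** [12]. A sequence of algebraic curves of bounded degree in $\hat{\mathbb C}^4$ has a subsequence converging in the Hausdorff metric to an algebraic curve.
- **(T5) Julia sets and the five islands theorem** [13, 14, 15]. Let $g$ be rational of degree at least 2, or meromorphic on $\hat{\mathbb C}$ outside a finite nonempty set of essential singularities. Its Julia set is nonempty and perfect. An open set $V$ meeting the Julia set meets every infinite backward orbit. Among any five discs with disjoint closures, one is the conformal image of a subdomain of $V$ under an iterate of $g$.

The first lemma shows that asymptotic values behave almost like critical values. It is in the spirit of Bergweiler and Eremenko [16], but needs no bound on the order of growth.

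**Lemma 1** *Let $g$ be meromorphic in a punctured neighborhood of an essential singularity $e\in\mathbb C$, with asymptotic value $v_0\in\mathbb C$ there. Then there are $z_n\to e$ with $g(z_n)\to v_0$ and $g'(z_n)\to0$.*

**Proof.** Otherwise there are $r,\eta>0$ and a disc $D=D(v_0,3\delta)$ such that $|g'|\ge\eta$ on
$$W=\{z:0<|z-e|<r,\ g(z)\in D\},$$
and $g$ omits $\overline D$ on $|z-e|=r$.

Let $h:\Delta\to W$ be an inverse branch of $g$ on a disc with $\overline\Delta\subset D$. It is $1/\eta$-Lipschitz, so it extends to $\overline\Delta$. It continues analytically across $w\in\partial\Delta$ unless $h(w)=e$. If $h(w)=e$, call $h$ an *end* over $w$.

There cannot be three ends with disjoint images. Indeed, replace $\Delta$ by a smaller disc internally tangent at $w$, and let $k$ be its Poisson kernel with pole $w$. The function equal to $k\circ g$ on $h(\Delta)$, and to zero elsewhere, is subharmonic on $\hat{\mathbb C}\setminus\{e\}$. On $h(\Delta)$ the Lipschitz bound gives
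$$k(g(z))\le \frac{C}{|g(z)-w|}\le\frac{C}{\eta|z-e|}.$$
Three such functions contradict (T3) in the variable $1/(z-e)$.

Ends over distinct points can be shrunk to have disjoint images. So ends lie over at most two points, and after reducing $\delta$ none lies over $D\setminus\{v_0\}$. Every inverse branch at a point $w$ with $0<|w-v_0|<\delta$ then extends to $D(w,|w-v_0|)$.

Let $W'$ be the component of $W\cap g^{-1}(D(v_0,\delta))$ containing the tail of the asymptotic path. By the above, $W'\setminus g^{-1}(v_0)$ is a connected covering of a punctured disc.

If its degree is finite, it is itself a conformal image of a punctured disc, and the path shows that the puncture is $e$. Then $g$ is bounded near $e$, which is impossible. If its degree is infinite, $W'$ has no point over $v_0$. All the infinitely many branches into $W'$ over a small disc with $v_0$ on its boundary are then ends, and their images are disjoint. This is also impossible. ∎

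We now consider one-parameter families with four roots at $0,1,\infty,\lambda$. *Nearly all* means all but countably many, and $T'$ means $\partial T/\partial z$. A *family* is a function $T(\lambda,z)=T_\lambda(z)$ of one of two kinds.

- A *rational* family is rational in $(\lambda,z)$.
- A *transcendental* family has the form $P(\lambda,z,u)/Q(\lambda,z,u)$. Here $u=u(\lambda,z)$ is rational and depends on $z$, while $P(\lambda,z,t)$ and $Q(\lambda,z,t)$ are polynomials in $(\lambda,z)$ with coefficients entire in $t$. For nearly all $\lambda$, every pole of $u_\lambda$ is an essential singularity of $T_\lambda$.

In both cases we require $0,1,\infty,\lambda$ to be superattracting fixed points of $T_\lambda$ for nearly all $\lambda$.

The function $T$ is meromorphic on the part of $\hat{\mathbb C}^2$ where $u$ is holomorphic and finite, or on all of $\hat{\mathbb C}^2$ in the rational case. Points of this set are called *regular*, except for the countably many indeterminacy points of $T$. Write
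$$T(\lambda,z)=a(\lambda)z^m+O(z^{m+1}),\qquad m\ge2,$$
where $a\not\equiv0$ is meromorphic outside a finite subset of $\hat{\mathbb C}$.

Let $X\subset\mathbb C\setminus\{0,1\}$ consist of the $\lambda$ for which the above requirements hold, $a(\lambda)\ne0$, $u_\lambda$ has its generic degree, and neither $u$ nor $T$ has an indeterminacy point over $\lambda$. Nearly all $\lambda$ belong to $X$, and we may remove countably many more. The set $X$ is connected, as is its intersection with any disc.

Let $\Omega$ be the open set of $(\lambda,z)$ such that $(\lambda,0)$ is regular, $a(\lambda)\neq0$, and the orbit of $z$ is regular and tends to $0$. Let $\Omega_0$ be its component containing $X\times\{0\}$. This component is forward invariant. The *level* of a point of $\Omega$ is
$$G(\lambda,z)=\lim_{n\to\infty}m^{-n}\log|T_\lambda^n(z)|\in[-\infty,0).$$
Near $z=0$ we have $G=\log|\beta_\lambda|$, where $\beta_\lambda$ is the Böttcher coordinate [17, §9]:
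$$\beta_\lambda\circ T_\lambda=\beta_\lambda^m,\qquad\beta_\lambda'(0)^{m-1}=a(\lambda).$$
Thus $G$ is continuous and plurisubharmonic, and it is pluriharmonic off the hypersurface $G=-\infty$. Each application of $T$ multiplies the level by $m$.

**Lemma 2** *For a transcendental family there is a proper algebraic set $\mathcal E\subset\mathbb C^2$ with the following property. For nearly all $\lambda$, a value $w\in\mathbb C$ has finitely many preimages under $T_\lambda$ exactly when $(\lambda,w)\in\mathcal E$. If $u$ has degree one in $z$, the number of preimages is the same at nearly all points of any nonvertical irreducible curve in $\mathcal E$.*

**Proof.** Let $z_1,\dots,z_k$ solve $u(\lambda,z)=t$. The coefficients of $\prod_i(w-T(\lambda,z_i))$ are rational in $\lambda$ over the field of meromorphic functions of $t$. Clear denominators and remove common factors. This gives
$$\mathcal N(\lambda,w,t)=\sum_j n_j(\lambda,t)w^j,$$
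where the $n_j$ are polynomial in $\lambda$, entire in $t$, and have only countably many common zeros. For nearly all $\lambda$, the zeros of $\mathcal N(\lambda,w,\cdot)$ are exactly the values of $u_\lambda$ on $T_\lambda^{-1}(w)$.

The functions $\mathcal N(\lambda,w,\cdot)$ lie in a fixed finite-dimensional space of entire functions and depend polynomially on $(\lambda,w)$. By (T2), the members of this space with finitely many zeros, together with $0$, form a finite union of linear subspaces. Each subspace consists of functions $\pi e^h$ with a fixed $h$. Let $\mathcal E$ be the preimage of this union. It is proper by (T1).

An irreducible curve in $\mathcal E$ maps into one subspace. The coefficients of $\pi$ are then regular functions on the curve, so the number of distinct zeros of $\pi$ is generically constant. ∎

We remove the exceptional parameters of Lemma 2 from $X$.

Next, let $C$ be a connected Riemann surface with holomorphic maps $\lambda,v:C\to\hat{\mathbb C}$, where $\lambda$ is nonconstant. Suppose that
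$$A=\{s\in C:(\lambda(s),v(s))\in\Omega\}\neq\emptyset,$$
and put $v_n(s)=T^n_{\lambda(s)}(v(s))$. By induction there are closed countable sets $K_n$ outside which the first $n$ points of the orbit are regular and $v_n$ is meromorphic. Each $C\setminus K_n$ is connected and contains $A$.

The next lemma is the Montel argument of [3, 18]. We use a Cantor set of targets because the parameters with indeterminacy points may be dense.

**Lemma 3** *Suppose that $C\setminus A$ is uncountable. Let $y:C\to\hat{\mathbb C}$ be holomorphic, with $y\not\equiv v_n$ for every $n$. Suppose that $y(s)$ has an infinite backward orbit under $T_{\lambda(s)}$ for nearly all $s$. Then, for any $p$ and any closed countable $K\subset C$, there is $s\notin K$ such that the orbit of $v(s)$ reaches $y(s)$ through regular points, and first does so after at least $p$ steps.*

**Proof.** Enlarge $K$ to contain $K_p$ and the solutions of $v_n=y$ for $n<p$. A closed countable set cannot separate $C$, so $\partial A$ is uncountable. Choose a condensation point $s_*$ of $\partial A$ such that $\lambda(s_*)\in X$ and $y(s_*)$ has an infinite backward orbit.

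Take five discs $D_i$ centered on the Julia set of $T_{\lambda(s_*)}$, with disjoint closures not containing $0$. Apply (T5) to six disjoint open subsets of the concentric disc $\frac12D_i$, each meeting the Julia set. Two of them contain domains mapped conformally by iterates onto the same disc $D_{\sigma(i)}$. Compose the inverse branches along a cycle of $\sigma$, and shrink one of its discs slightly. We obtain a disc $D$ and two inverse branches $h_0,h_1$ of iterates that map $\overline D$ to disjoint compact subsets of $D$.

These branches persist for $s$ in a disc $B$ about $s_*$. For $\omega\in\{0,1\}^{\mathbb N}$, the sets $h_{\omega_1}\circ\dots\circ h_{\omega_j}(D)$ shrink uniformly to a point $x_\omega(s)$. The $x_\omega$ are holomorphic on $B$, and their graphs are pairwise disjoint and miss $\Omega$.

By (T5), $D$ contains an iterated preimage of $y(s_*)$. After shrinking $B$, the Weierstrass preparation theorem gives near each point of $B\setminus\{s_*\}$ a holomorphic iterated preimage $x(s)\in D$ of $y(s)$, whose orbit reaches $y(s)$ through regular points.

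Extend each $v_n$ meromorphically as far as possible in $B$. If some $v_n$ does not extend to all of $B$, it has an isolated essential singularity, because a nonempty closed countable set has an isolated point. If all extend, they do not form a normal family. Otherwise they would tend to $0$ throughout $B$, and nearly all points of $B$ would lie in $A$, contrary to the choice of $s_*$.

Apply Picard's theorem in the first case, and Montel's in the second, to the cross-ratio of $v_n$ with three of the $x_\omega$. For all but at most two $\omega$, some equation $v_n(s)=x_\omega(s)$ has a solution. Distinct $\omega$ require distinct pairs $(n,s)$. Hence there is a solution
$$s'\notin K\cup\{s_*\}\cup\textstyle\bigcup_jK_j .$$
It is isolated, since $B$ meets $A$. By Hurwitz's theorem, $v_n(s)=h_{\omega_1}\circ\dots\circ h_{\omega_j}(x(s))$ has a solution near $s'$ for large $j$. This is the required $s$. ∎

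Call a nonvertical irreducible algebraic curve $L\subset\hat{\mathbb C}^2$ a *leaf* if it meets $\Omega_0$, the set $L\setminus\Omega$ is countable, and $G$ is a finite constant on $L\cap\Omega$.

**Lemma 4** *The leaves have only countably many levels.*

**Proof.** Otherwise choose uncountably many leaves with distinct levels and the same bidegree, and choose a defining form for each. Let $V$ be a linear space of least dimension containing uncountably many of these forms.

Let $L$ be a chosen leaf or one of the lines $z=0,1,\infty$. The other chosen leaves meet $L$ only in a fixed countable set. For a leaf, or for the line $z=0$, this set is $L\setminus\Omega$. For the other two lines it is the set of nonregular points, because their regular points have neighborhoods missing $\Omega$.

The forms therefore cut out only countably many divisors on the normalization of $L$. So uncountably many of those in $V$ have proportional restrictions to $L$, and by minimality these span $V$. Fix two of our forms $F,F^*\in V$. The nonconstant rational function $I=F/F^*$ is then constant on every such $L$.

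On the connected set $\Omega_0\setminus\{G=-\infty\}$, the form $\partial G$ is holomorphic. The form $dI\wedge\partial G$ vanishes along uncountably many curves, so it vanishes identically. The zeros of $\partial G$ form an analytic set on which $G$ takes only countably many values. Choose a leaf $L$, of level $\ell$, such that no $m^n\ell$ is among those values.

On the normalization of $L$, put $v=z$. Along the image of $L\cap\Omega_0$ under $(\lambda,v_n)$, the function $G$ is constant, and the form $\partial G$ is nonzero at every point. Hence $I(\lambda,v_n)$ is constant. It follows that $v_n$ is algebraic and that its image curve is a leaf $L_n$ of level $m^n\ell$.

The $L_n$ are distinct. For large $n$, the value of $I$ on $L_n$ therefore differs from its values on the three lines, so $L_n$ meets those lines only where $F=F^*=0$. Thus $v_n$ omits $0,1,\infty$ outside a fixed finite set.

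As in [3], we use the fact that only finitely many nonconstant functions have this property. The Riemann–Hurwitz formula bounds their degree, and each is determined by its divisors over $0,1,\infty$. So the $v_n$ are eventually nonzero constants tending to $0$. The identities $T_\lambda(v_n)=v_{n+1}$ now force $T$ to be independent of $\lambda$. This is impossible, since $\lambda$ is a superattracting fixed point of $T_\lambda$. ∎

In the transcendental case, blow up the indeterminacy points of $u$ and delete the fiber $u=\infty$. On the resulting surface, $T'$ is meromorphic and $u$ is a proper map to $\mathbb C$. Each component of the zero divisor of $T'$ is either compact or a finite branched cover of the $u$-plane. There are countably many components. Only finitely many are of the second type, since a generic fiber meets the divisor in finitely many points. In the rational case we work on $\hat{\mathbb C}^2$, and all components are compact.

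A *critical curve* is the normalization of a component on which $\lambda$ is nonconstant. It carries a critical point $c(s)$ and a critical value $v(s)$. Every negative subharmonic function on it is constant. Indeed, either the curve is compact, or $\log^+|u|$ is an exhaustion that is harmonic outside a compact set.

The next two lemmas use a hypothesis that will turn out to be contradictory.

**(B)** *There is $p$ such that no attracting cycle consisting of regular points has period greater than $p$.*

**Lemma 5** *Assume (B). Let $C$ be a critical curve on which $c(s)$ has an infinite backward orbit for nearly all $s$. Then the points $(\lambda(s),v(s))\in\Omega$ have at most one finite level.*

**Proof.** Suppose that some point has finite level. Nearby critical points are then not periodic, so no $v_n$ is identically $c$. If $C\setminus A$ were uncountable, we could apply Lemma 3 with $y=c$, taking for $K$ the set where $(\lambda,c)$ is not regular. This would give a superattracting cycle of period greater than $p$.

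So $C\setminus A$ is closed and countable. The negative subharmonic function $G(\lambda,v)$ extends across it and is therefore constant. ∎

For transcendental families we also consider the following condition.

**(E)** *For nearly all $\lambda$, every essential singularity of $T_\lambda$ has an infinite backward orbit.*

For maps with finitely many singular values, attracting cycles passing near an essential singularity are constructed in [8, Theorem B] by means of logarithmic tracts. Here such tracts need not exist, and we use limits of algebraic curves instead.

**Lemma 6** *Assume (B) and (E). After removing countably many parameters from $X$, the points $(\lambda_0,v_0)\in\Omega_0$ for which $\lambda_0\in X$ and $v_0$ is an asymptotic value of $T_{\lambda_0}$ have only countably many levels.*

**Proof.** Remove the parameters where (E) fails. The critical curves contained in $\mathcal E$ are finitely many algebraic curves. Remove also the finitely many parameters over which their closures meet the polar curve of $u$.

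Let $(\lambda_0,v_0)$ be as stated, with finite level. Take $z_n\to e$ from Lemma 1, and put
$$t_n=u(\lambda_0,z_n)\to\infty,\qquad\varepsilon_n=T'(\lambda_0,z_n)\to0 .$$
Perturb $z_n$ so that $\varepsilon_n\ne0$ and so that the set $u=t_n$ contains no indeterminacy point of $T$, and no curve on which $T'$ or $Q(\lambda,z,u)$ vanishes.

Let $\Gamma_n$ be the compact normalization of the component of $u=t_n$ through $(\lambda_0,z_n)$. Since $u$ is constant on $\Gamma_n$, both $T$ and $T'$ restrict to rational functions whose degrees are bounded independently of $n$. Let $Y_n$ be the image of $\Gamma_n$ under
$$(\lambda,z,w,b)=(\lambda,\ z,\ T,\ T'/\varepsilon_n).$$

Let $\gamma_n$ be the component of $\{|b|\le1\}\subset\Gamma_n$ containing $(\lambda_0,z_n)$. It either equals $\Gamma_n$ or contains a zero of $T'$. By (T4), we may assume that $Y_n$ converges to an algebraic curve $Y$, and that the image of $\gamma_n$ converges to a compact connected set $\gamma\subset Y$. The $(\lambda,z)$-projection of $Y$ lies in the polar curve of $u$.

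*Case 1: $(\lambda,w)$ is constant on $\gamma$.* Then $z=e$ on $\gamma$, because $u_{\lambda_0}$ has finitely many poles. For large $n$ we have $\gamma_n\ne\Gamma_n$. So $\gamma_n$ contains a regular critical point $(\lambda_n,c_n)$, and
$$(\lambda_n,c_n)\to(\lambda_0,e),\qquad T(\lambda_n,c_n)\to v_0 .$$
Along a subsequence, these points lie on one of the finitely many components of $T'=0$ on which $u$ is nonconstant. This component is not vertical, since $T_{\lambda_0}$ is nonconstant. It is not contained in $\mathcal E$, by our choice of $X$. Lemmas 2 and 5 therefore apply to it. By continuity, $G(\lambda_0,v_0)$ belongs to a fixed finite set.

*Case 2: $(\lambda,w)$ is not constant on $\gamma$.* Since $\gamma$ is connected, it contains points whose $(\lambda,w)$-coordinates are distinct and tend to $(\lambda_0,v_0)$. Infinitely many of them lie on one irreducible component $Y^*$ of $Y$. Thus $b\not\equiv\infty$ on $Y^*$, and the $(\lambda,w)$-projection of $Y^*$ is a curve through $(\lambda_0,v_0)$. We show that this curve is a leaf. Lemma 4 then finishes the proof.

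Suppose that it is not. We claim that, outside any given finite set, $Y^*$ has a point $\xi$ at which
$$\Phi(\lambda,z,w)=T_\lambda^j(w)-z$$
has an isolated zero for some $j\ge p$, with $w,\dots,T_\lambda^{j-1}(w)$ regular.

- If $\lambda\equiv\lambda_0$ on $Y^*$, then $z$ is a fixed essential singularity and $w$ takes every value. By (E) and (T1), $z$ has infinitely many preimages of each sufficiently large order. This gives the claim.
- Otherwise let $C$ be the normalization of $Y^*$, with $v=w$ and $y=z$. If $C\setminus A$ were countable, $G(\lambda,v)$ would extend subharmonically to the compact surface $C$, and the projection would be a leaf. So $C\setminus A$ is uncountable. No $v_n$ is identically $y$, because orbits in $\Omega$ avoid the essential singularities. Lemma 3 gives the claim.

Choose $\xi$ to be a smooth point of $Y$ with finite coordinates, lying over a parameter at which $u_\lambda$ is nonconstant and $u$ has no indeterminacy. Take a small closed ball $\mathcal B$ about $\xi$ such that $\Phi$ is holomorphic on $\mathcal B$, has no other zero on $Y\cap\mathcal B$, and $T_\lambda^i(w)\ne z$ on $\mathcal B$ for $0\le i<j$.

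For large $n$, $|\Phi|$ has a fixed positive lower bound on $Y_n\cap\partial\mathcal B$, while $Y_n$ contains points tending to $\xi$. By the minimum modulus principle, $\Phi$ has a zero on $Y_n\cap\mathcal B$. There $w=T_\lambda(z)$, so $z$ belongs to a regular cycle of period $j+1>p$. Its multiplier is
$$\varepsilon_n\,b\,\frac{\partial\Phi}{\partial w}=O(\varepsilon_n).$$
For large $n$ the cycle is attracting, contrary to (B). ∎

For $\lambda\in X$, let $\rho(\lambda)\le1$ be the largest radius such that $\psi_\lambda=\beta_\lambda^{-1}$ extends univalently to $D(0,\rho(\lambda))$. Its image $U_\lambda$ lies in the basin of $0$, so it is bounded and omits $1$ and $\lambda$. Koebe's one-quarter theorem gives
$$\rho(\lambda)\,|a(\lambda)|^{-1/(m-1)}\le4\min(1,|\lambda|).\tag{6}$$

**Lemma 7** *The function $\rho$ is continuous on $X$. If $\rho(\lambda)<1$, then $\partial U_\lambda$ contains one of the following:*

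- *a critical point $c$, with $(\lambda,c)\in\Omega_0$ of level $\log\rho(\lambda)$;*
- *an essential singularity having an asymptotic value $v_0$, with $(\lambda,v_0)\in\Omega_0$ of level $m\log\rho(\lambda)$.*

**Proof.** Upper semicontinuity follows from the compactness of normalized univalent functions.

For lower semicontinuity, let $r<r'<\rho(\lambda)$ and $V=\psi_\lambda(D(0,r'))$. Fix a large $n$. For $\mu$ near $\lambda$, the function $\beta_\mu\circ T_\mu^n$ is defined on $\overline V$ and is close to $\beta_\lambda^{m^n}$. It has a zero of order $m^n$ at $0$, and by Rouché's theorem no other. A suitable $m^n$-th root extends $\beta_\mu$ and is close to $\beta_\lambda$, so it has a univalent inverse on $D(0,r)$.

The second assertion adapts [17, Theorem 9.3]. Write $\psi=\psi_\lambda$ and $\rho=\rho(\lambda)<1$. We have $T_\lambda(\psi(w))=\psi(w^m)$. If $|w_0|=\rho$, the cluster set of $\psi$ at $w_0$ is connected. It lies in the countable set of essential singularities and preimages of $\psi(w_0^m)$, so it is a single point. Thus $\psi$ extends continuously to the closed disc.

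If $\psi(w_0)$ is an essential singularity, take $v_0=\psi(w_0^m)$. If it is a critical point, take $c=\psi(w_0)$. If neither case occurs, $\psi$ extends across the circle as a locally injective map.

This extension is injective on the closed disc. Indeed, $\psi(w_1)=\psi(w_2)$ implies $w_2=\theta w_1$ with $\theta^m=1$. Local injectivity of $T_\lambda$ then gives $\psi(\theta w)\equiv\psi(w)$, so $\theta=1$. Hence $\psi$ is univalent on a larger disc, a contradiction. ∎

We can now prove the result for one-parameter families.

**Theorem 8** *A family has attracting cycles of arbitrarily large period, consisting of regular points, in each of the following cases:*

1. *it is rational;*
2. *it is transcendental and satisfies (E);*
3. *it is transcendental and $u$ is a Möbius function of $z$ alone.*

**Proof.** Assume (B).

In case 1, a point with finite backward orbit has period at most two [17, §4]. On a critical curve having a point of finite level, $c(s)$ has such a period for only countably many $s$. By Lemmas 5 and 7, $\rho$ takes countably many values.

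In case 2, Lemma 5 applies to every critical curve not contained in $\mathcal E$. On the other critical curves, the critical point is itself an asymptotic value, by (T1). By Lemmas 5–7, $\rho$ again takes countably many values.

In both cases $\rho$ is constant, since it is continuous and $X$ is connected. By (6), $1/a$ is bounded, hence constant. Letting $\lambda\to0$ in (6) gives a contradiction.

In case 3 we may suppose that (E) fails. The only essential singularity is a fixed number $e\ne0,1,\infty$. If $e$ has two preimages, its backward orbit is infinite, by (T1). So Lemma 2 shows that $e$ has at most one preimage for nearly all $\lambda$.

The function $a$ is now rational. Let $\lambda_*\in\hat{\mathbb C}$ be a zero of $a$, or let $\lambda_*=0$ if $a$ is constant. By (6),
$$\rho(\lambda)\to0\quad\text{as }\lambda\to\lambda_*.\tag{7}$$
In a local parameter $t$ at $\lambda_*$, write
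$$T=t^l\big(g(z)+O(t)\big),\qquad g\not\equiv0.$$
This holds locally uniformly outside a discrete subset of $\hat{\mathbb C}\setminus\{e\}$.

Suppose that $l>0$. Then $1/(T_\lambda-e)\to-1/e$ on small circles about $1$ and $\infty$, while its values at those two points are $1/(1-e)$ and $0$. By the maximum principle, $e$ has a preimage inside each circle for all $\lambda\in X$ near $\lambda_*$. This has been excluded, so $l\le0$.

Thus, for every small $r>0$, there is $\kappa>0$ such that $|T_\lambda|\ge\kappa$ on $|z|=r$ for $\lambda$ near $\lambda_*$. On the other hand, (6) and Koebe's growth theorem give
$$\sup_{U_\lambda}|T_\lambda|=\sup_{|w|<\rho^m}|\psi_\lambda(w)|\le\frac{4\rho^{m-1}}{(1-\rho^{m-1})^2}\longrightarrow0.$$
So $U_\lambda$ eventually misses each such circle, and $\overline{U_\lambda}$ shrinks to $0$. Lemma 7 therefore provides a critical point $c\in\partial U_\lambda$. Once $|c|<\kappa$, Rouché's theorem shows that $c$ has a preimage in $|z|<r$, because $0$ has one.

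Consider a critical curve containing uncountably many of these points $(\lambda,c)$. They are not fixed points. By Lemma 2, for nearly all $s$ the point $c(s)$ has a preimage $c^-(s)\neq c(s)$. The three points $e,c(s),c^-(s)$ cannot all have finitely many preimages, so $c(s)$ has an infinite backward orbit. Lemma 5 applies to this curve.

There are countably many critical curves, so $\rho$ takes countably many values near $\lambda_*$. It is therefore constant there, contrary to (7). ∎

We return to the iterations (4) and (5).

**Theorem 9** *Let $d\ge4$, and let $T$ be a superlinear iteration of the form (4), with arbitrary parameter functions meromorphic in $\mathbb C$. For every $p$ there is a nonempty open set of monic polynomials of degree $d$ for which $T_f$ has an attracting cycle of period greater than $p$. In particular, $T$ is not generally convergent.*

**Proof.** Write $T=P/Q$, where $P$ and $Q$ are polynomial in the coefficients of $f$ and entire in $z$. If $T_f$ is rational of degree at most $n$, the functions $z^iP_f,\ z^iQ_f$ $(0\le i\le n)$ are linearly dependent. This is an algebraic condition on $f$. If it holds for every $f$, solving the linear system over the field of rational functions of $f$ shows that $T$ is rational. So either $T$ is rational, or $T_f$ is transcendental outside a countable union of proper algebraic sets.

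Call $f$ *typical* if its roots are simple and superattracting, $T$ has no indeterminacy point over $f$, and $T_f$ is transcendental unless $T$ is rational. The indeterminacy set has codimension at least two, so almost every $f$ is typical. By Fubini's theorem there is a monic $q$ of degree $d-1$ such that
$$f_\lambda(z)=(z-\lambda)q(z)$$
is typical for almost every $\lambda$. By analytic continuation, the roots of $f_\lambda$ are then superattracting for nearly all $\lambda$.

Conjugate by a Möbius map sending three roots of $q$ to $0,1,\infty$, and apply the same map to $\lambda$. We obtain a family covered by case 1 or case 3 of Theorem 8. It has an attracting cycle of period greater than $p$, and this cycle persists at a nearby $\lambda$ for which $f_\lambda$ is typical.

Along that cycle, $T$ is holomorphic in all variables. So the cycle persists on a neighborhood of $f_\lambda$ and attracts an open set of pairs $(f,z)$. For $p\ge1$, these orbits do not converge to a root. ∎

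**Theorem 10** *Let $d\ge4$, and let $T$ be a superlinear iteration of the form (5). Suppose that $H$ is transcendental, $R$ depends on its last argument, and $u$ depends on $z$. Suppose also that one of the following holds.*

1. *For almost every $f$, the map $T_f$ takes each pole of $u(f,\cdot)$ in $\hat{\mathbb C}$ as a value infinitely often.*
2. *For almost every $f$, all poles of $u(f,\cdot)$ in $\hat{\mathbb C}$ are finite zeros of $f'$.*

*Then the conclusion of Theorem 9 holds.*

**Proof.** For $f$ outside a proper algebraic set, every pole $e$ of $u(f,\cdot)$ is an essential singularity of $T_f$. Otherwise $H\circ u$ would satisfy a nontrivial polynomial equation with coefficients meromorphic at $e$, and so would have at most a pole there.

Choose $f_\lambda=(z-\lambda)q$ as in the previous proof. Require also that, for almost every $\lambda$, the assumed hypothesis holds and $u$ has no indeterminacy point over $f_\lambda$. After normalization we have a transcendental family.

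No nonvertical component of the polar curve of $u$ lies in $\mathcal E$. Under hypothesis 1 this is immediate. Under hypothesis 2 the only such component is, in the original coordinates,
$$q(z)+(z-\lambda)q'(z)=0.$$
This curve is irreducible, since $q$ and $q'$ are coprime. It has $d-1\ge3$ points over a generic $\lambda$, so by (T1) it cannot lie in $\mathcal E$.

Lemma 2 now gives (E). Apply case 2 of Theorem 8, and pass to an open set of polynomials as before. ∎

**Corollary 11** *None of the following iterations is generally convergent in any degree $d\ge4$.*

1. *Formula (3), with any meromorphic $\tau$ and any superlinear $\phi$ of the form (4).*
2. *The methods $z-H(u)f(z)/f'(z)$, where $H$ is meromorphic in $\mathbb C$, $H(0)=1$, and $u$ is one of*
$$\frac{ff''}{f'^2},\qquad\frac{f\circ N_f}{f},\qquad\frac{f'\circ N_f}{f'}-1.$$

**Proof.** Differentiation at a simple root shows that all these methods are superlinear. Theorem 9 covers the first class, and also the second when $H$ is rational. Each displayed $u$ is finite at infinity and at simple roots, and has poles only where $f'=0$. So Theorem 10 covers transcendental $H$. ∎

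The bound $d\ge4$ in Theorem 9 is sharp, by McMullen's superlinear algorithm for cubics [3]. The proofs use the whole space of monic complex polynomials and give no bound on the coefficients of the polynomials found. They do not cover iterations that are only linearly convergent at simple roots, or formulas that combine transcendental functions of different arguments.

## 3 A numerical example

The cycles above are not constructed explicitly. For the choices $\phi=N_f$ and $\tau=\cosh$ of [1], a failure can be checked by hand, even on the real line. Take
$$f(z)=z^4-\tfrac23z^3-2z^2-z+1 .$$
It has a root in $(0,1)$, since $f(0)=1$ and $f(1)=-\frac53$. The following values are exact.

| $f(0)$ | $f'(0)$ | $f''(0)$ | $\phi(0)$ | $\phi'(0)$ | $f'(1)$ | $f''(1)$ |
|---|---|---|---|---|---|---|
| $1$ | $-1$ | $-4$ | $1$ | $-4$ | $-3$ | $4$ |

The factor $\frac32f'(z)-\frac12f'(\phi(z))$ vanishes at $0$ and has derivative $2$ there. The denominator of (3) equals $2$ at $0$. Hence
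$$T_f(0)=0,\qquad T_f'(0)=1-\frac{2\cdot1}{2}=0 .$$
From all initial approximations near $0$, the iteration converges superlinearly to $0$, which is not a root. A spurious attracting fixed point persists for all nearby quartics. By Theorem 9, no other meromorphic choice of $\tau$ eliminates all spurious attracting cycles.
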